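# Provable Pre-Training of Caulkable Models and a Minimax Data Scaling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Caulking adapts a pre-trained model by fitting an adapter between a frozen feature extractor and a frozen head. Fukuchi, Hataya and Matsui showed that downstream sample complexity improves if the required adapter shrinks as the source sample grows, and asked for a pre-training algorithm with this property. We construct such algorithms when the head, the extractor and all source adapters are unknown. For general classes of invertible adapters, $O(\ln n)$ random source domains give the downstream rate of a known head and extractor, up to logarithms and the source regression error. For translation adapters, we determine the minimax risk in the source and target sample sizes $(m,n)$ up to logarithms. Depending on the arithmetic of the source shifts, the effective sample size for separating the head from the extractor is $n$, $\sqrt{mn}$ or $m$. In the last two cases, caulking with a shrinking adapter class is optimal. With one source domain, no amount of source data gives this improvement.

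## 1 Introduction

Empirical scaling laws indicate that more pre-training data makes downstream learning more sample-efficient (Mikami et al., 2021). Fukuchi et al. (2026a) explain this through *caulkability*: the target function is close to $\hat h\circ g\circ\hat e$, where the head $\hat h$ and extractor $\hat e$ are pre-trained and the adapter $g$ is simple. They assume that pre-training supplies such a pair, with adapter complexity decreasing in the source sample size $m$. They leave its construction open.

The obstacle is that source labels reveal only compositions. A model can fit every source domain exactly and still use the wrong coordinates on its feature space. In those coordinates, a simple change of domain requires a complicated adapter. This raises our question:

> When can source data teach a learner to split a model into a head and an extractor, and how much of that split must the target data still supply?

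**Contributions.** We study $T$ source domains with regression functions $h\circ a_t\circ e$. The head $h$ is a scalar function of smoothness $s$ on a $k$-dimensional feature space. The functions $h,e,a_1,\dots,a_T$ are all unknown.

First, we give a pre-training algorithm for general, possibly nonparametric, classes of smooth invertible adapters (Theorem 1). With $T\asymp\ln n$ random domains, its output makes every target in the model caulkable. In general, logarithmically many domains are also necessary.

Second, we determine the minimax risk when adapters translate a periodic feature space (Theorem 2). For $s$-smooth extractors on $d$ input variables, it takes the following values up to logarithms, under the conditions of Corollary 1.

| Source shifts ($T$ fixed) | Minimax target risk |
|---|---|
| Regular grid | $m^{-\frac{2s}{2s+d}}+n^{-\frac{2s}{2s+k}}$ |
| Generic arithmetic progression | $m^{-\frac{2s}{2s+d}}+(mn)^{-\frac{s}{2s+k}}+n^{-1}$ |
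| Independent and uniform | $m^{-\frac{2s}{2s+d}}+n^{-1}$ |

The middle row is a multiplicative scaling law with a matching lower bound. The optimal algorithm leaves trainable only those frequencies that the source sample has not resolved. Thus the decreasing adapter complexity assumed by Fukuchi et al. (2026a) becomes a conclusion.

Appendix A contains the proofs.

## 2 Related Work

**Theory of Data Scaling Laws.** The closest result is the complexity minimization method of Fukuchi et al. (2026b). It learns an extractor, refits the head for each task, and attains $(n/\ln n)^{-\beta^*+O(\ln^{-\gamma}m)}$. It requires entropy conditions for which the construction of a concrete extractor class is left open. We also learn the head, allow ordinary Hölder classes, and prove lower bounds.

Mikami et al. (2021) give a product-form upper bound in the neural tangent kernel regime. Under covariate shift, two samples together can beat the rate of either (Schmidt-Hieber and Zamolodtchikov, 2024; Wu et al., 2026). Our formula (5) has the same bias–variance shape as that of Wu et al. for linear regression with prescribed covariances. Our domains share one input distribution, and the spectrum comes from the ambiguity of a nonlinear factorization.

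**Multi-Task Representation Learning.** General bounds for randomly drawn tasks decay polynomially in $T$ (Baxter, 2000; Maurer et al., 2016). Faster bounds assume task diversity (Tripuraneni et al., 2020; Du et al., 2021), which is hard to secure for nonlinear heads (Xu and Tewari, 2021). These faster bounds concern the layers below the task-specific part. Caulking also requires transfer of the layers above it.

**Identification.** Levine (1970) studied when scalar curves can be transformed into parallel ones. Group orbits govern identification in D'Haultfœuille and Février (2015). Ahuja et al. (2022) identify an injective decoder up to maps commuting with latent mechanisms. This commutation principle underlies our lower bound. Our upper bound needs a quantitative version for heads that are not injective. With a known extractor, our translation model is a shifted-curves model (Gamboa et al., 2007).

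## 3 Pre-Training for Caulking

**Notations.** We write $\|\cdot\|$ for the $L^2$ norm under the uniform probability measure and $\mathbb E_t$ for the average over $t=1,\dots,T$. For a family $f=(f_t)$, let $\|f\|^2=\mathbb E_t\|f_t\|^2$. The Hölder space $C^s$ has $\lceil s\rceil-1$ derivatives, the highest being Hölder continuous of order $s-\lceil s\rceil+1$. The number $N(\delta,\mathcal F)$ is the smallest size of a supremum-distance $\delta$-net in $\mathcal F$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $m$ and $n$.

**Problem Setup.** Let $X$ be uniform on $[0,1]^d$. The feature space $\mathcal Z$ is a compact connected Riemannian manifold without boundary, of dimension $k\le d$. Fix $s\ge2$ and a sufficiently large constant $M$. The learner knows three classes:

- $\mathcal H$, consisting of heads $h:\mathcal Z\to\mathbb R$ with $\|h\|_{C^s}\le M$;
- $\mathcal E$, consisting of extractors $e:[0,1]^d\to\mathcal Z$ for which $e(X)$ has density in $[1/M,M]$;
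- $\mathcal G$, consisting of adapters $a:\mathcal Z\to\mathcal Z$.

The source and target regression functions are
$$
f_t=h\circ a_t\circ e\quad(1\le t\le T),\qquad f^*=h\circ a_0\circ e .
$$
The source sample consists of $m$ independent copies of $(t,X,f_t(X)+\xi)$. Here $t$ is uniform, $\xi$ is standard Gaussian, and $t,X,\xi$ are independent. The independent target sample consists of $n$ copies of $(X,f^*(X)+\xi)$. We assume $m\ge n\ge2$ and measure error by $E_Q(f)=\|f-f^*\|^2$.

**Caulking.** Following Fukuchi et al. (2026a), we call $f^*$ *$(\varepsilon,\hat{\mathcal G})$-caulkable by $(\hat h,\hat e)$* if
$$
\inf_{g\in\hat{\mathcal G}}\|f^*-\hat h\circ g\circ\hat e\|\le\varepsilon .
$$
Our algorithms compute $(\hat h,\hat e)$ and a finite class $\hat{\mathcal G}$ from the source sample. Only $\hat{\mathcal G}$ depends on the number $n$. *Empirical caulking* returns the least squares fit $f_n$ to the target sample over $\hat h\circ\hat{\mathcal G}\circ\hat e$. By Lemma 1,
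$$
\mathbb E[E_Q(f_n)]\lesssim\mathbb E\Big[\varepsilon^2+\frac{1+\ln|\hat{\mathcal G}|}{n}\Big]. \tag{1}
$$

**Joint Least Squares.** Let $\epsilon_m\le1$ satisfy
$$
\epsilon_m^{-k/s}+\ln N(\epsilon_m,\mathcal E)+T\ln N(\epsilon_m,\mathcal G)\lesssim m\epsilon_m^2 .
$$
The first term bounds the entropy of $\mathcal H$ up to a constant. Both algorithms begin by fitting $\hat f_t=\hat h\circ\hat a_t\circ\hat e$ to half of the source sample. They use least squares over $\epsilon_m$-nets of the heads, extractors and adapter tuples. All our adapters are uniformly Lipschitz, so Lemma 1 gives
$$
\|\hat f-f\|\lesssim\epsilon_m\quad\text{with probability at least }1-C\epsilon_m^2 . \tag{2}
$$

**Motivating Example.** Let $\mathcal Z=\mathbb R/\mathbb Z$, and let the source adapters be translations by multiples of $1/q$. Take $\phi(z)=z+w(z)$, where $w$ is small, smooth and $1/q$-periodic. Since $\phi$ commutes with these translations, the pairs $(h,e)$ and $(h\circ\phi^{-1},\phi\circ e)$ generate identical source data. They generally disagree at other translations. Thus (2) alone does not give caulkability with the original adapter class.

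## 4 Error Analysis for General Adapters

**Assumption 1.** Every $a\in\mathcal G$ is a diffeomorphism with $\|a\|_{C^2},\|a^{-1}\|_{C^1}\le M$. The source adapters are independent draws from an unknown law $\pi$ on $\mathcal G$ such that:

1. for each $z$, the point $a(z)$ has density at most $M$ when $a\sim\pi$;
2. $\mathbb E_\pi|h(a(z))-h(a(z'))|^2\ge\operatorname{dist}(z,z')^2/M^2$ for all $z,z'$.

The second condition says that different features have different effects on the outcome. For example, the assumption holds for uniformly random rotations of a sphere, with a suitable $M$, whenever $h$ has a nonzero spherical harmonic component of degree one.

**Algorithm.** Fix $\delta\in[1/n,1/2]$, a minimal $\delta$-net $\mathcal G_\delta$ of $\mathcal G$, and a small constant $\eta>0$. Let $P_D$ project onto the first $D$ Laplace eigenfunctions of $\mathcal Z$. After joint least squares, proceed as follows.

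1. Partition $\mathcal H$ into at most $C(C/\delta)^T$ cells, so that any two heads in a cell satisfy $\|h-h'\|_\infty\le\eta$ and $\|P_T(h-h')\|\le\delta$.
2. For each cell and each $(b_t)\in\mathcal G_\delta^T$, choose $h'$ in the cell and $e'\in\mathcal E$ minimizing $\|(h'\circ b_t\circ e')_t-\hat f\|$ to within $\delta$.
3. For each chosen pair and each $b\in\mathcal G_\delta$, choose a measurable $g:\mathcal Z\to\mathcal Z$ minimizing $\|\hat h\circ g\circ\hat e-h'\circ b\circ e'\|$ to within $\delta$. These maps form $\hat{\mathcal G}$.

By construction, $\ln|\hat{\mathcal G}|\lesssim T\ln(N(\delta,\mathcal G)/\delta)$.

**Theorem 1.** *Suppose that Assumption 1 holds and $T=\lceil C_0\ln n\rceil$, where $C_0$ is sufficiently large in terms of $\mathcal Z,s,M,\pi$. With probability at least $1-C(\epsilon_m^2+1/n)$, every function $h\circ a_0\circ e$ with $a_0\in\mathcal G$ is $(C(\epsilon_m+\delta),\hat{\mathcal G})$-caulkable by $(\hat h,\hat e)$. Consequently,*
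$$
\mathbb E[E_Q(f_n)]\lesssim\epsilon_m^2+\delta^2+\frac{\ln n\cdot\ln(N(\delta,\mathcal G)/\delta)}{n}.
$$

If $\mathcal G$ is $\beta$-complex in the sense of Fukuchi et al. (2026a), then $\ln N(\delta,\mathcal G)\lesssim\delta^{-1/\beta}\operatorname{polylog}(1/\delta)$. Theorem 1 gives
$$
\mathbb E[E_Q(f_n)]\lesssim\epsilon_m^2+n^{-\frac{2\beta}{2\beta+1}}\operatorname{polylog}(n).
$$
The second term is their rate when the extractor and a Lipschitz head are given. For parametric adapters it becomes $\operatorname{polylog}(n)/n$. The target adapter need not lie in the support of $\pi$. Appendix A.6 shows that an expected risk of $\operatorname{polylog}(n)/n$ requires $T\gtrsim\ln n$ in general, even with unlimited source data.

## 5 The Minimax Scaling Law

Theorem 1 does not describe how the two samples trade off when the source domains are fixed. We now determine this trade-off for translations.

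**Setup.** Let $\mathcal Z=\mathbb R^k/\mathbb Z^k$ and $f_t(x)=h(e(x)+a_t)$, with $a_t\in\mathcal Z$. Equivalently, each adapter rotates $k$ feature planes. Let $\mathcal H$ consist of all heads with $\|h\|_{C^s}\le M$ and
$$
\|h(\cdot+z)-h\|\ge|z|/M\quad\text{for all }z, \tag{3}
$$
where $|z|$ is the distance to zero. Every $C^s$ function without a nonzero period qualifies for some $M$.

Let $\mathcal E$ consist of all extractors that satisfy the density condition and are reductions modulo one of maps with $C^s$ norm at most $M$. The tuple $\mathbf a=(a_1,\dots,a_T)$ is fixed, so we take $\epsilon_m=m^{-s/(2s+d)}$.

For $j\in\mathbb Z^k$, let $|j|$ be its maximum norm and $\chi_j(z)=\exp(2\pi i\,j\cdot z)$. We write $v_j$ for the Fourier coefficients of a function $v$. Define
$$
\lambda_j=1-|\mathbb E_t\chi_j(a_t)|^2=\operatorname{Var}_t\chi_j(a_t), \tag{4}
$$
$$
\Sigma(J)=\sum_{|j|\le J}\frac1{n+m\lambda_j},\qquad
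\mathcal R(m,n)=\min_{J\in\mathbb N}\{J^{-2s}+\Sigma(J)\}. \tag{5}
$$
The number $\lambda_j$ measures how visible a coordinate distortion of frequency $j$ is in the source domains.

**Definition 1 (Spread shifts).** The tuple $\mathbf a$ is *$L$-spread* if $\frac12\|P\|^2\le\mathbb E_t|P(a_t)|^2\le2\|P\|^2$ for every trigonometric polynomial $P$ with frequencies $|j|\le L$.

**Algorithm.** Let $L_0$ be a sufficiently large constant depending only on $s,d,M$. Write $\Delta_bv(z)=v(z)-v(z+b)$.

1. Run joint least squares over $L_0$-spread tuples. Compute $\hat\lambda_j$ and $\hat\Sigma$ from the fitted shifts.
2. Choose $J\le J_m=\lceil\epsilon_m^{-1/s}\rceil$ to minimize $J^{-2s}+\hat\Sigma(J)$. Split the frequencies $0<|j|\le J$ into $I=\{j:m\hat\lambda_j>n\}$ and $B=\{j:m\hat\lambda_j\le n\}$.
3. From the unused source data, estimate the coordinate distortion on $I$ by $\tilde v=\sum_{j\in I}\tilde v_j\chi_j$, with $\tilde v_j$ given in (14).
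4. Let $\hat{\mathcal G}$ consist of the adapters
$$
z\mapsto z+b+\Delta_{b-\hat a_1}(\tilde v+w)(z).
$$
Here $b$ ranges over a minimal $1/n$-net of $\mathcal Z$. The function $w$ ranges over a minimal $1/n$-net, in $L^2$, of the unit ball of $\mathbb R^k$-valued trigonometric polynomials with frequencies in $B$.

The adapter has $k(1+|B|)$ trainable real parameters.

**Theorem 2.** *The following hold, with constants depending on $s,d,M,\mathbf a$, and on $\tau$ in (b).*

*(a) For every $\mathbf a$ and every estimator $f_n$, even one that knows $\mathbf a$ and uses both samples jointly,*
$$
\sup_{h,e,a_0}\mathbb E[E_Q(f_n)]\gtrsim m^{-\frac{2s}{2s+d}}+\frac{\mathcal R(m,n)}{\ln n}.
$$

*(b) Suppose that $\mathbf a$ is $L_0$-spread and, for some $\tau\ge0$,*
$$
\inf_{j\ne0}|j|^{2\tau}\lambda_j>0,\qquad\Big(1+\frac\tau s\Big)^2\le1+\frac{s-1}{s+d/2}. \tag{6}
$$
*Then the algorithm above, followed by empirical caulking, satisfies*
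$$
\sup_{h,e,a_0}\mathbb E[E_Q(f_n)]\lesssim m^{-\frac{2s}{2s+d}}+\mathcal R(m,n)\ln n .
$$
*All targets are simultaneously $(\varepsilon,\hat{\mathcal G})$-caulkable, where $\mathbb E\varepsilon^2\lesssim\epsilon_m^2+\mathcal R(m,n)$. With probability at least $1-C\epsilon_m^2$, the adapter has $O(n\mathcal R(m,n))$ parameters.*

The algorithm knows neither $\mathbf a$ nor $\tau$. Its bound on the adapter size is nonincreasing in $m$.

A single source domain has $\lambda_j=0$ for all $j$. Part (a) then gives risk at least $cn^{-2s/(2s+k)}/\ln n$ for every $m$. By (1), no algorithm can make this model caulkable with small adapters from one domain, although the true adapter has only $k$ parameters.

### 5.1 Example: Grids, Progressions and Random Shifts

A *rank-$r$ family* has $a_t=a_1+\sum_{i=1}^rN_{ti}\alpha_i$, with fixed integers $N_{ti}$ such that $a_{i+1}=a_1+\alpha_i$ for $i\le r$. Its parameter is $\alpha\in\mathcal Z^r$. We say that $\mathbf a$ has *rank zero* if all differences $a_t-a_1$ are rational.

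**Corollary 1.** *Let $\mathbf a$ be $L_0$-spread. Up to factors $\operatorname{polylog}(m)$, the minimax risk is*
$$
m^{-\frac{2s}{2s+d}}+\frac1n+N_{\rm eff}^{-\frac{2s}{2s+k}},\qquad
N_{\rm eff}=\begin{cases}n&\text{in rank }0,\\ \sqrt{mn}&\text{in rank }1,\\ m&\text{in rank }r\ge2.\end{cases}
$$
*For $r\ge1$, this holds for almost every $\alpha$, provided that $(1+\frac k{rs})^2<1+\frac{s-1}{s+d/2}$.*

- **Grids.** The grid of mesh $1/q$ is $L_0$-spread when $q>2L_0$. However fine the grid is, the target exponent is only that of relearning the head.
- **Random shifts.** Independent uniform shifts have rank $T-1$. By Hoeffding's inequality they are $L_0$-spread with probability at least $1-Ce^{-cT}$. For every $s\ge2$ and every $d$, a constant number of random domains therefore gives the last row of the table with this probability.
- **Progressions.** The shifts $a_t=(t-1)\alpha$ describe a domain drifting at constant speed. By Weyl's equidistribution theorem, for almost every $\alpha$ they are $L_0$-spread for all large $T$.

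For progressions, take $d=k$ and $m=n^\omega$, with $s$ as in Corollary 1. The minimax risk is then $n^{-\beta(\omega)}$ up to logarithms, where
$$
\beta(\omega)=\min\Big\{1,\frac{(1+\omega)s}{2s+k}\Big\}.
$$
The optimal adapter has at most $n^{1-\beta(\omega)}\operatorname{polylog}(n)$ parameters. As pre-training grows, the exponent rises continuously from the nonparametric value to one while the adapter shrinks. No rate $m^{-p}+n^{-q}$ describes this law, because its exponent is $\min\{p\omega,q\}$.

## 6 Proof Sketch

For Theorem 1, an error in the extractor can hide an error in the head only if a certain averaging operator fails to contract the latter. The population operator is compact. As in Alon and Roichman (1994), logarithmically many random maps approximate it on a space of polynomial dimension. Only a low-dimensional ambiguity remains, and the algorithm enumerates it.

Theorem 2 rests on two deterministic statements. The first resembles Korn's inequality: one scalar component of a displacement controls the whole displacement.

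**Proposition 1.** *Let $h\in\mathcal H$ and let $\mathbf a$ be $L$-spread, with $L$ sufficiently large. For $v\in L^2(\mathcal Z;\mathbb R^k)$ and $\zeta_1,\dots,\zeta_T\in\mathbb R^k$, let $W_t(y)$ be $v(y-a_t)+\zeta_t$ minus its average over $t$. Then*
$$
\|\nabla h\cdot W\|^2\ge c\|W\|^2=c\Big(\sum_j\lambda_j|v_j|^2+\operatorname{Var}_t\zeta_t\Big).
$$
*The constant $c>0$ and the threshold for $L$ depend only on $s,k,M$.*

An *affine change of coordinates* replaces $(h,e,a_t)$ by
$$
\big(h(A\cdot+b+b'),\ A^{-1}(e-b),\ A^{-1}(a_t-b')\big),
$$
where $A\in GL_k(\mathbb Z)$ and $b,b'\in\mathcal Z$. Applied also to $a_0$, it preserves every regression function. Up to such a change, two models with similar source predictions differ by a smooth distortion that nearly commutes with the source shifts.

**Proposition 2.** *Let $(h,e,\mathbf a)$ and $(\hat h,\hat e,\hat{\mathbf a})$ be two models with $L_0$-spread shifts. Suppose that $\epsilon=\|f-\hat f\|$ is sufficiently small. After an affine change in the first model with $\|A\|,\|A^{-1}\|\le C$, there is a mean-zero $v:\mathcal Z\to\mathbb R^k$ with $\|v\|_{C^s}\le C$ such that*
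$$
\|e-\hat e-v\circ\hat e\|^2+\mathbb E_t|a_t-\hat a_t|^2+\sum_j\lambda_j|v_j|^2\lesssim\epsilon^2 .
$$

A one-step correction estimates $v_j$ from the source with variance $O(1/(m\lambda_j))$. Leaving $v_j$ to the target costs $1/n$, up to a logarithm. Taking the cheaper option at each frequency gives (5).

## 7 Conclusion

Caulkable models can be learned from a few source domains without knowing their adapters. For translations, the learned adapter class gives a minimax optimal scaling law whose form depends on the group generated by the source shifts.

**Open question.** Our algorithms use exhaustive search, and we make no claim of computational efficiency. The upper bound in Theorem 2 is specific to translations and requires (6). It would be valuable to find efficient algorithms, and to find the analogue of (5) for noncommuting adapters.

## A Missing Proofs

### A.1 Auxiliary Lemma

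We use the following standard oracle inequality.

**Lemma 1.** *Suppose that a regression function $f$ and all members of a finite class $\mathcal F$ are bounded by $M$. The least squares estimator from $N$ observations with standard Gaussian noise satisfies, with probability at least $1-e^{-x}$,*
$$
\|\hat f-f\|^2\lesssim\min_{g\in\mathcal F}\|g-f\|^2+(\ln|\mathcal F|+x)/N .
$$

*Proof.* Let $g_0$ attain the minimum, and let $r=\|g-f\|\ge2\|g_0-f\|$. The variable $(Y-g)^2-(Y-g_0)^2=(g_0-g)(2Y-g-g_0)$ has mean at least $3r^2/4$. Its $p$th absolute moment is at most $p!\,C^pr^2$ for $p\ge2$. Bernstein's inequality gives $\mathbb P(\hat f=g)\le e^{-cNr^2}$. A union bound finishes the proof. ∎

### A.2 Proof of Theorem 1

Put $F_t=h\circ a_t$. These functions are uniformly bounded in $C^2$. Define $K_tu=(u\circ a_t)\nabla F_t$ and $K=\mathbb E_tK_t$. These are uniformly bounded operators from $L^2$ functions to $L^2$ vector fields.

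**Step 1: two events.** We claim that, with probability at least $1-C/n$,
$$
\mathbb E_t|F_t(z)-F_t(z')|^2\ge\operatorname{dist}(z,z')^2/(2M^2)\quad\text{for all }z,z', \tag{7}
$$
$$
\|Ku\|\le3\eta\|u\|+C\|P_Tu\|+C/n\quad\text{whenever }\|u\|_{C^s}\le2M. \tag{8}
$$

The difference quotient of $F_t$ along a unit-speed geodesic $\gamma$ of length $\ell\le\operatorname{diam}\mathcal Z$ equals $\int_0^1(F_t\circ\gamma)'(\ell x)\,dx$. It is uniformly bounded and Lipschitz in $\ell$ and the initial tangent vector. Apply Hoeffding's inequality to its square on a fixed finite net of these parameters. With Assumption 1(2), this proves (7) with probability at least $1-Ce^{-cT}$.

Let $\bar K$ be the expectation of $K_1$. Assumption 1(1) gives $\|\bar Ku\|_\infty\le C\|u\|_{L^1}$. Thus $\bar K$ has a bounded kernel and is compact. It depends continuously in operator norm on $h\in C^1$, and $\mathcal H$ is relatively compact in $C^1$. Hence $\|\bar K(\mathrm{Id}-P_T)\|\le\eta$, uniformly in $h$, when $C_0$ is large.

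Let $D=n^k$. Weyl's law gives $\|u-P_Du\|\le C/n$ for $u$ as in (8). For fixed $d_1\times d_2$ matrices $B_t$ and independent uniform signs $\sigma_t$, Tropp (2015, Theorem 4.1.1) gives
$$
\mathbb E\Big\|\sum_t\sigma_tB_t\Big\|\le\Big(2\ln(d_1+d_2)\sum_t\|B_t\|^2\Big)^{1/2}.
$$
Given the adapters, the ranges of the $K_tP_D$ span at most $TD$ dimensions. Symmetrization therefore yields
$$
\mathbb E\|(K-\bar K)P_D\|\le C\sqrt{\ln(2TD)/T}\le\eta
$$
for large $C_0$. By the bounded differences inequality, this norm is at most $2\eta$ with probability at least $1-e^{-c\eta^2T}$. Combining these estimates proves (8) and the claim.

**Step 2: stability.** Let $h'\in\mathcal H$ and $e'\in\mathcal E$, and suppose that $u=h'-h$ has $\|u\|_\infty\le\eta$. Fix $x$, and put $z=e(x)$ and $z'=e'(x)$. Define
$$
U_t=u(a_t(z')),\qquad r_t=h'(a_t(z'))-f_t(x)=U_t+F_t(z')-F_t(z).
$$
Let $U$ and $r$ be their root mean squares over $t$. By (7), $\operatorname{dist}(z,z')\le C(U+r)$.

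Taylor expansion along a shortest geodesic from $z'$ to $z$ gives $U_t=r_t+\nabla F_t(z')\cdot w+O(|w|^2)$. Here $|w|=\operatorname{dist}(z,z')$ and $w$ does not depend on $t$. Multiplying by $U_t$ and averaging,
$$
U^2\le Ur+C|Ku(z')|(U+r)+CU(U+r)^2 .
$$
Since $U\le\eta$, a small $\eta$ gives $U\le C(r+|Ku(z')|)$, with $C$ independent of $\eta$.

The variables $e'(X)$ and $a_t(e'(X))$ have densities bounded above and below. Integration thus gives $\|u\|\le C(\|r\|+\|Ku\|)$. Apply (8) and fix $\eta$ small enough to absorb its first term. We obtain
$$
\|h'-h\|+\|\operatorname{dist}(e',e)\|\lesssim\|r\|+\|P_T(h'-h)\|+1/n. \tag{9}
$$

**Step 3: caulkability.** Assume also (2). Consider the cell containing $h$ and a tuple $(b_t)$ within $\delta$ of $(a_t)$. The true pair competes in the corresponding minimization. The selected pair $(h',e')$ therefore has $\|r\|\lesssim\epsilon_m+\delta$. By (9), for every $a_0\in\mathcal G$ and its nearest $b\in\mathcal G_\delta$,
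$$
\|h'\circ b\circ e'-f^*\|\lesssim\epsilon_m+\delta .
$$
By step 3 of the algorithm, it remains to find a measurable $g$ with $\|\hat h\circ g\circ\hat e-f^*\|\lesssim\epsilon_m$.

Choose $\phi(z)$ measurably to minimize $\mathbb E_t|F_t(\phi(z))-\hat h(\hat a_t(z))|^2$. At $z=\hat e(x)$, the point $e(x)$ is a competitor. Hence (7) gives $\|\operatorname{dist}(\phi\circ\hat e,e)\|\lesssim\epsilon_m$. Choose $g(z)$ measurably so that $\hat h(g(z))$ is closest to $h(a_0(\phi(z)))$. Then
$$
\|\hat h\circ g\circ\hat e-f^*\|\lesssim\epsilon_m+\|\operatorname{dist}(f^*,\hat h(\mathcal Z))\|.
$$
The laws of $a_0(e(X))$ and $a_t(e(X))$ have comparable densities. For every $t$, the last norm is therefore at most $C\|\operatorname{dist}(f_t,\hat h(\mathcal Z))\|\le C\|f_t-\hat f_t\|$, so it is $O(\epsilon_m)$. This proves caulkability. The risk bound follows from (1) and boundedness. ∎

### A.3 Proof of Proposition 1

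For $p\in\mathbb C^k$, write $\partial_ph=p\cdot\nabla h$. Letting $z\to0$ in (3), and separating real and imaginary parts, gives $\|\partial_ph\|\ge|p|/M$.

**Lemma 2.** *There is $\kappa>0$ such that, for all $h\in\mathcal H$, $l\in\mathbb Z^k\setminus\{0\}$ and $p,q\in\mathbb C^k$,*
$$
\|\partial_ph+\chi_l\partial_qh\|^2\ge\kappa(|p|^2+|q|^2).
$$

*Proof.* Suppose first that $\partial_ph+\chi_l\partial_qh=0$. Since $h$ is real, also $\partial_{\bar q}h+\chi_l\partial_{\bar p}h=0$. Comparing Fourier coefficients in both equations shows that
$$
(|p\cdot j|^2+|q\cdot j|^2)|h_j|^2
$$
is unchanged when $j$ is replaced by $j-l$. This sequence is summable, so it vanishes. Thus $\partial_ph=\partial_qh=0$, and $p=q=0$.

If no $\kappa$ exists, take a sequence with $|p|^2+|q|^2=1$ along which the left side tends to zero. The class $\mathcal H$ is compact in $C^1$, so we may assume that $h,p,q$ converge. We may also assume that $l$ is constant or tends to infinity. The first case has just been excluded. In the second, the cross term tends to zero by the Riemann–Lebesgue lemma, so the limit is at least $M^{-2}$. ∎

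*Proof of Proposition 1.* Put $\theta_j(t)=\chi_j(-a_t)$ and assume without loss of generality that $\mathbb E_t\zeta_t=0$. Then
$$
W_t=\zeta_t+\sum_{j\ne0}v_j\chi_j\,(\theta_j(t)-\mathbb E_t\theta_j),
$$
which gives the stated formula for $\|W\|^2$.

Let $\Lambda$ be a translate of $\{-L,\dots,L\}^k$, and let $W_\Lambda$ be the part of $W$ with frequencies in $\Lambda$. Because $\mathbf a$ is $L$-spread,
$$
\tfrac12\sum_{j\in\Lambda}|c_j|^2\le\mathbb E_t\Big|\sum_{j\in\Lambda}c_j\theta_j\Big|^2\le2\sum_{j\in\Lambda}|c_j|^2. \tag{10}
$$
We first show that $\|\nabla h\cdot W_\Lambda\|^2\ge(\kappa/8)\|W_\Lambda\|^2$.

*Case $0\notin\Lambda$.* Put $g_j=\chi_j\partial_{v_j}h$. Then $\nabla h\cdot W_\Lambda=\sum_{j\in\Lambda}g_j\theta_j-U$, where $U$ does not depend on $t$.

If necessary, adjoin one unit vector $\theta_*$ orthogonal to all $\theta_j$, $j\in\Lambda$, so that the constant function can be written as $1=\sum_jc_j\theta_j$. Set $g_*=0$ and $v_*=0$. Inequality (10) remains valid with this extra index. It gives $\sum_j|c_j|^2\le2$ and, for $j\in\Lambda$,
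$$
\lambda_j=\min_{c\in\mathbb C}\mathbb E_t|1-c\theta_j|^2\le2\sum_{i\ne j}|c_i|^2 .
$$
Lagrange's identity implies $\sum_{i,j}|c_ix_j-c_jx_i|^2\le2\sum_i|c_i|^2\sum_j|x_j|^2$. Use this with $x_j=g_j-c_jU$, and then apply Lemma 2:
$$
\begin{aligned}
\|\nabla h\cdot W_\Lambda\|^2
&\ge\frac12\sum_j\|g_j-c_jU\|^2
\ge\frac18\sum_{i\ne j}\|c_ig_j-c_jg_i\|^2\\
&\ge\frac\kappa4\sum_j|v_j|^2\sum_{i\ne j}|c_i|^2
\ge\frac\kappa8\sum_{j\in\Lambda}\lambda_j|v_j|^2 .
\end{aligned}
$$

*Case $0\in\Lambda$.* Write $\zeta=\sum_{j\in\Lambda}p_j\theta_j+\zeta^\perp$, with $\zeta^\perp$ orthogonal to these $\theta_j$. Note that $\theta_0=1$. For $j\ne0$, the coefficient of $\theta_j$ in $\nabla h\cdot W_\Lambda$ is therefore $\partial_{p_j}h+\chi_j\partial_{v_j}h$. By (10) and Lemma 2,
$$
\|\nabla h\cdot W_\Lambda\|^2\ge\frac\kappa2\sum_{j\in\Lambda\setminus\{0\}}(|p_j|^2+|v_j|^2)+\kappa\,\mathbb E_t|\zeta_t^\perp|^2\ge\frac\kappa4\|W_\Lambda\|^2 .
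$$
The last step uses $\lambda_j\le1$ and $\operatorname{Var}_t\zeta_t\le2\sum_{j\ne0}|p_j|^2+\mathbb E_t|\zeta_t^\perp|^2$.

Now sum over all translates $\Lambda$ and divide by $(2L+1)^k$. A pair of frequencies $j,j'$ receives the Fejér weight $\prod_i(1-|j_i-j_i'|/(2L+1))_+$. Hence
$$
\mathbb E_t\int W_t^\top H_LW_t\ge\frac\kappa8\|W\|^2,
$$
where $H_L$ is the corresponding Fejér mean of $H=\nabla h\nabla h^\top$. The functions $H$ are uniformly Lipschitz, so $\sup_y\|H_L(y)-H(y)\|_{\rm op}\le\kappa/16$ for large $L$. The proposition follows with $c=\kappa/16$. ∎

### A.4 Proof of Proposition 2

The functions $y\mapsto(h(z+y)-h(z'+y))/|z-z'|$ are uniformly Lipschitz and have norm at least $1/M$. Approximating them uniformly by Fejér means shows that, for $L$-spread shifts with $L$ large,
$$
\mathbb E_t|h(z+a_t)-h(z'+a_t)|^2\ge|z-z'|^2/(4M^2). \tag{11}
$$
The same argument applied to bump functions shows that $L$-spread tuples become dense in $\mathcal Z$ as $L\to\infty$.

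**Lemma 3.** *For each $\eta>0$ there are $L$ and $\epsilon_0>0$ with the following property. Suppose that two models have $L$-spread shifts and $\max_t\|f_t-\hat f_t\|\le\epsilon_0$. After an affine change in the first model,*
$$
\|h-\hat h\|_{C^1}+\max_t|a_t-\hat a_t|\le\eta .
$$
*The change satisfies $\|A\|,\|A^{-1}\|\le C$, with $C$ independent of $\eta$.*

*Proof.* Otherwise take counterexamples with $L\to\infty$ and $\epsilon_0\to0$, allowing $T$ to vary. Along a subsequence:

- the heads converge in $C^1$ to $h,\hat h\in\mathcal H$;
- the laws of $(e(X),\hat e(X))$ converge weakly to a measure with support $S_1$;
- the sets $\{(a_t,\hat a_t):t\le T\}$ converge in Hausdorff distance to a compact set $S_2$.

Each $S_i$ projects onto $\mathcal Z$ in both coordinates. Passing to the limit gives
$$
h(z+a)=\hat h(\hat z+\hat a)\quad\text{for all }(z,\hat z)\in S_1,\ (a,\hat a)\in S_2 .
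$$
For two points $(z,\hat z),(z',\hat z')\in S_1$, condition (3) yields
$$
|z-z'|/M\le\sup_a|h(z+a)-h(z'+a)|\le C|\hat z-\hat z'|.
$$
The same holds with the two models exchanged, and for $S_2$. Thus $S_1$ and $S_2$ are graphs of bi-Lipschitz homeomorphisms $z=\phi(\hat z)$ and $a=\psi(\hat a)$. They satisfy $h(\phi(z)+\psi(a))=\hat h(z+a)$ for all $z,a$.

Differentiate this identity in $z$ and in $a$. For every $y$ and almost every $z$,
$$
\nabla\hat h(y)^\top\big[D\phi(z)^{-1}-D\psi(y-z)^{-1}\big]=0 .
$$
Let $F$ and $G$ be corresponding columns of $(D\phi)^{-1}$ and $(D\psi)^{-1}$. Taking the $l$th Fourier coefficient in $z$ gives
$$
\partial_{F_l}\hat h-\chi_{-l}\,\partial_{G_{-l}}\hat h=0 .
$$
By Lemma 2, $F_l=G_{-l}=0$ for $l\ne0$, and $F_0=G_0$.

It follows that $\phi(z)=Az+b$ and $\psi(a)=Aa+b'$ for one $A\in GL_k(\mathbb Z)$. The bi-Lipschitz constants bound $A$ and $A^{-1}$. After this affine change, the heads and shifts of the counterexamples approach each other, which is a contradiction. ∎

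*Proof of Proposition 2.* Apply Lemma 3 with a small $\eta$, fixed below. This determines $L_0$. Constants denoted by $C$ in this proof do not depend on $\eta$ until it is fixed. Put $\zeta_t=a_t-\hat a_t$, viewed as a small vector.

Let $g$ be a Fejér mean of $\nabla\hat h$ with $\|g-\nabla\hat h\|_\infty\le\eta$ and $\|g\|_{C^s}\le C_\eta$. For $w\in\mathbb R^k$, define
$$
\Phi(z,w)=\mathbb E_t\,g(z+\hat a_t)\big[h(z+w+a_t)-\hat h(z+\hat a_t)\big].
$$
Then $|\Phi(z,0)|\le C\eta$ and
$$
D_w\Phi=\mathbb E_t(\nabla\hat h\nabla\hat h^\top)(z+\hat a_t)+O(\eta+|w|).
$$
By (11), the first matrix has all eigenvalues at least $1/(4M^2)$. Thus $\Phi(z,\cdot)$ is strongly monotone on a ball of fixed radius. For small $\eta$ it has a unique zero $v(z)$ in this ball, and $|v(z)|\le C\eta$. The implicit function theorem gives $\|v\|_{C^s}\le C_\eta$.

Fix $x$. Put $z=\hat e(x)$ and $r^2=\mathbb E_t|f_t(x)-\hat f_t(x)|^2$. Inequality (11) survives the affine change up to a constant, so $|e(x)-z|\le C(r+\eta)$. If $r\le\eta$, then $w=e(x)-z$ lies in the ball and $|\Phi(z,w)|\le Cr$. Hence $|e(x)-z-v(z)|\le Cr$. If $r>\eta$, this distance is trivially at most $Cr/\eta$. Therefore $\|e-\hat e-v\circ\hat e\|\le C_\eta\epsilon$.

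Since $\hat e(X)$ has density at least $1/M$, the functions
$$
R_t(y)=h\big(y+v(y-\hat a_t)+\zeta_t\big)-\hat h(y)
$$
satisfy $\|R\|\le C_\eta\epsilon$. Define $W$ as in Proposition 1, using the shifts $\hat a_t$. The mean value theorem gives
$$
R_t-R_{t'}=\nabla\hat h\cdot(W_t-W_{t'})+O(\eta|W_t-W_{t'}|).
$$
Taking norms over $y,t,t'$ yields $\|\nabla\hat h\cdot W\|\le C_\eta\epsilon+C\eta\|W\|$. Fix $\eta$ small enough that Proposition 1 absorbs the last term. Then
$$
\sum_j\hat\lambda_j|v_j|^2+\operatorname{Var}_t\zeta_t\lesssim\epsilon^2 .
$$

A further affine change with $A=\mathrm{Id}$ removes the means of $v$ and $\zeta$. Finally, $\lambda_j^{1/2}$ is a standard deviation, so
$$
|\lambda_j^{1/2}-\hat\lambda_j^{1/2}|\lesssim|j|\epsilon. \tag{12}
$$
Since $\sum_j|j|^2|v_j|^2\lesssim1$, we may replace $\hat\lambda_j$ by $\lambda_j$. ∎

### A.5 Proof of Theorem 2(b)

Write $\epsilon=\epsilon_m$ and $\mathcal R=\mathcal R(m,n)$. All predictions are bounded, so we may assume that $m$ is large. We may also condition on a first half of the source sample for which (2) holds.

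Use the coordinates and the function $v$ from Proposition 2. The affine change replaces $\lambda_j$ by $\lambda_{A^{-\top}j}$. It preserves (6) and changes $\mathcal R$ by at most a constant factor.

**Step 1: linearization.** Jackson's theorem gives $\sum_{|j|>K}|v_j|^2\lesssim K^{-2s}$. By (6) and Proposition 2, $\|v\|^2\lesssim K^{2\tau}\epsilon^2+K^{-2s}$ for every $K\ge1$. Therefore
$$
\|v\|\lesssim\rho:=\epsilon^{s/(s+\tau)}.
$$
Put $V=e-\hat e$ and $u=h-\hat h$. Proposition 2 gives $\|V\|\lesssim\rho$. Comparing $f_1$ with $\hat f_1$ then gives $\|u\|\lesssim\rho$.

The map $V$ is Lipschitz and small in $L^2$, hence uniformly small. We may therefore regard it as an $\mathbb R^k$-valued function with bounded $C^s$ norm.

Let $\nu=(s-1)/(s+d/2)$. On a bounded subset of $C^s$ in dimension at most $d$, the Gagliardo–Nirenberg inequality gives $\|g\|_{C^1}\lesssim\|g\|^\nu$. Thus $u,v,V$ all have $C^1$ norm $O(\rho^\nu)$.

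Let $b\in\mathcal Z$, $|\zeta|\lesssim\epsilon$ and $y=\hat e(x)+b$. Taylor expansion gives
$$
h(e(x)+b+\zeta)=\hat h(y)+u(y)+\nabla\hat h(y)\cdot(V(x)+\zeta)+\operatorname{rem}(x). \tag{13}
$$
By the second condition in (6), uniformly in $b$,
$$
\|\operatorname{rem}\|\lesssim\rho^{1+\nu}\le\epsilon^{1+\tau/s}\lesssim\epsilon J_m^{-\tau}.
$$

**Step 2: the frequencies.** Condition (6) implies $\tau\le(s-1)/2$, so $J_m^{1+\tau}\epsilon\to0$. By (12), $\hat\lambda_j\asymp\lambda_j$ for $|j|\le J_m$.

Let $J^*$ attain (5). If $J^*\le J_m$, the selected $J$ has $J^{-2s}+\hat\Sigma(J)\lesssim\mathcal R$. Otherwise $\hat\Sigma(J)\le\hat\Sigma(J_m)\lesssim\Sigma(J^*)$, and we compare $J$ with $J_m$. In both cases,
$$
\hat\Sigma(J)\lesssim\mathcal R,\qquad J^{-2s}\lesssim\mathcal R+\epsilon^2 .
$$
The definitions of $B$ and $I$ now give
$$
\frac{1+|B|}n+\sum_{j\in I}\frac1{m\hat\lambda_j}\le2\hat\Sigma(J)\lesssim\mathcal R .
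$$
This proves the bound on the number of parameters.

**Step 3: the correction.** For square-integrable $u',v'$ and vectors $\zeta'_t$, define
$$
\mathcal L(u',v',\zeta')(y,t)=u'(y)+\nabla\hat h(y)\cdot\big(v'(y-\hat a_t)+\zeta'_t\big).
$$
Centering over $t$ removes $u'$ and does not increase the norm. By Proposition 1, the rule
$$
S\mathcal L(u',v',\zeta')=(\hat\lambda_j^{1/2}v'_j)_{j\ne0}
$$
defines a bounded linear map from the range of $\mathcal L$ to $\ell^2$. Extend $S$ by continuity, and by zero on the orthogonal complement of this range.

By the Riesz representation theorem, $(SR)_j=\mathbb E_t\int R(y,t)\psi_j(y,t)\,dy$ for $\mathbb C^k$-valued functions with $\|\psi_j\|\le C$ and $\psi_{-j}=\overline{\psi_j}$. These functions depend only on the fitted model. So does the density $\hat p$ of $\hat e(X)$. Using the $m'\ge m/2$ unused source observations, set
$$
\tilde v_j=\frac1{m'\hat\lambda_j^{1/2}}\sum_{i=1}^{m'}\frac{\big(Y_i-\hat f_{t_i}(X_i)\big)\,\psi_j\big(\hat e(X_i)+\hat a_{t_i},t_i\big)}{\hat p(\hat e(X_i))}. \tag{14}
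$$
Since $\hat p\ge1/M$, the variance of $\tilde v_j$ is $O(1/(m\hat\lambda_j))$.

Let $\bar v(z)=\mathbb E[V(X)\mid\hat e(X)=z]$. Jensen's inequality and Proposition 2 give $\|\bar v-v\|\lesssim\epsilon$. Apply (13) with $b=\hat a_t$ and $\zeta=\zeta_t=a_t-\hat a_t$. Given $t$ and $y=\hat e(X)+\hat a_t$, the residual $Y-\hat f_t(X)$ has mean $\mathcal L(u,\bar v,\zeta)+R$, where $\|R\|\lesssim\epsilon J_m^{-\tau}$. Hence
$$
\mathbb E\tilde v_j=\bar v_j+\hat\lambda_j^{-1/2}(SR)_j .
$$
On $I$ we have $\hat\lambda_j^{-1/2}\lesssim J_m^\tau$. Since $S$ is bounded, $\sum_{j\in I}|\mathbb E\tilde v_j-v_j|^2\lesssim\epsilon^2$. Put $v_B=\sum_{j\in B}v_j\chi_j$. Adding the variances and the tail $|j|>J$, and using Step 2,
$$
\mathbb E\|v-\tilde v-v_B\|^2\lesssim\epsilon^2+\mathcal R. \tag{15}
$$

**Step 4: caulkability.** Applying (13) to the first source domain gives $\|u+\nabla\hat h\cdot v(\cdot-\hat a_1)\|\lesssim\epsilon$. Substitute this and $\|V-v\circ\hat e\|\lesssim\epsilon$ into (13) with $\zeta=0$. With $z=\hat e(x)$, uniformly in $b$,
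$$
\begin{aligned}
h(e(x)+b)&=\hat h(z+b)+\nabla\hat h(z+b)\cdot\Delta_{b-\hat a_1}v(z)+O_{L^2}(\epsilon)\\
&=\hat h\big(z+b+\Delta_{b-\hat a_1}v(z)\big)+O_{L^2}(\epsilon).
\end{aligned}
$$
The second line uses $\|v\|_\infty\|v\|\lesssim\rho^{1+\nu}\le\epsilon$.

For any target $a_0$, choose $b$ and $w$ in the nets within $1/n$ of $a_0$ and $v_B$. This is possible because $\|v_B\|\lesssim\rho\to0$. Thus $f^*$ is $(\varepsilon,\hat{\mathcal G})$-caulkable with
$$
\varepsilon=C\big(\epsilon+\|v-\tilde v-v_B\|+1/n\big).
$$
Finally, $\ln|\hat{\mathcal G}|\lesssim(1+|B|)\ln n\lesssim n\mathcal R\ln n$ and $\mathcal R\ge1/n$. The remaining claims follow from (15) and (1). ∎

### A.6 Proof of Theorem 2(a)

We use Fano's inequality in the following form (see Tsybakov, 2009, Chapter 2). Suppose that $K\ge4$ models have targets pairwise at least $r$ apart. If each data law has Kullback–Leibler divergence at most $\frac14\ln K$ from a common law, then the minimax risk is at least $r^2/16$.

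After translating heads and shifts, assume $a_1=0$. Let
$$
h_0(z)=\sum_{i=1}^k\sin(2\pi z_i),\qquad e_0(x)=(x_1,\dots,x_k),\qquad\iota=(1,0,\dots,0).
$$
For large $M$, the pair $(h_0,e_0)$ satisfies all class constraints with slack. Comparing two target shifts at distance $c/\sqrt n$ gives a lower bound $c/n$.

**The extractor term.** Take $a_0=0$ and $e=e_0+w\iota$. Here $w$ has small $C^s$ norm and is supported in $[0.05,0.15]^d$. The map that adds $w(x)$ to the first coordinate of $x$ is a diffeomorphism of the cube with Jacobian near one. Hence $e\in\mathcal E$.

For two such functions, the target distance is comparable to $\|w-w'\|$, and the source distance is $O(\|w-w'\|)$. Use signed sums of $J^d$ disjoint bumps of width $\asymp1/J$ and height $cJ^{-s}$, with $J\asymp m^{1/(2s+d)}$. The Varshamov–Gilbert bound and Fano's inequality give risk at least $cm^{-2s/(2s+d)}$.

**The term $\mathcal R$.** For $w:\mathcal Z\to\mathbb R$ with small $C^s$ norm, put $\phi(z)=z+w(z)\iota$. The pair $(h_0\circ\phi^{-1},\phi\circ e_0)$ is admissible. In particular, (3) persists under small $C^1$ perturbations of $h_0$.

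At shift $a$ and $z=e_0(x)$, its regression function is $f_{a,w}(z)=h_0(y)$, where $y=z+a+(w(z)-w(y))\iota$. Since $|w(y)-w(z+a)|\lesssim\|w\|_{C^1}|y-z-a|$, we obtain
$$
f_{a,w}(z)=h_0(z+a)+\big(\partial_\iota h_0(z+a)+O(\|w\|_{C^1})\big)\Delta_aw(z). \tag{16}
$$

Fix $J\ge1$ and $\lambda\ge0$. Let $N$ count the frequencies with $|j|\le J$ and $\lambda_j\le\lambda$. We claim that the minimax risk is at least
$$
c\min\Big\{\frac{J^{-2s}}{\ln(2J)},\frac N{n+m\lambda}\Big\}. \tag{17}
$$
For bounded $N$, this follows from the bound $c/n$. Suppose that $N$ is large.

For each $j\ne0$, a uniform shift $a$ satisfies $|1-\chi_j(a)|\ge1$ with probability $2/3$. Choose $a_0$ so that this holds for at least half of the nonzero frequencies counted by $N$. Among them, greedily select a set $\Lambda$ of size $D\asymp N$ for which the sets $\{\pm j\pm\iota\}$ are pairwise disjoint. For signs $\sigma_j$, define
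$$
w_\sigma(z)=\gamma D^{-1/2}\sum_{j\in\Lambda}\sigma_j\cos(2\pi j\cdot z),
$$
where $\gamma^2$ is a sufficiently small constant times the minimum in (17).

Hoeffding's inequality on a grid of $(CJ)^k$ points, together with Bernstein's inequality for trigonometric polynomials, gives
$$
\|w_\sigma\|_{C^s}\le CJ^s\gamma\sqrt{\ln(2J)}
$$
for at least half of the sign vectors. These perturbations are admissible. A Hamming ball of radius $D/8$ contains at most $2^De^{-9D/32}$ vectors. We can therefore select at least $e^{D/4}$ admissible vectors at mutual Hamming distance at least $D/8$.

The functions $\partial_\iota h_0(z+a_0)\,\Delta_{a_0}\cos(2\pi j\cdot z)$, $j\in\Lambda$, have disjoint Fourier supports and norms bounded below. By (16), the selected targets are pairwise at least $c\gamma$ apart.

Since $a_1=0$, we have $\mathbb E_t|1-\chi_j(a_t)|^2\le2T\lambda_j$. By (16) again, each data law has divergence at most $C(n+m\lambda)\gamma^2\le D/16$ from the law at $w=0$. Fano's inequality proves (17).

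Order the values $\lambda_j$, $|j|\le J$, increasingly as $\lambda_{(i)}$. Then
$$
\Sigma(J)\le C\ln(2J)\max_i\frac{i}{n+m\lambda_{(i)}}.
$$
By (17), the risk is at least $c\min\{J^{-2s},\Sigma(J)\}/\ln(2J)$.

Take the smallest $J$ with $\Sigma(J)\ge J^{-2s}$. Since $\Sigma\ge1/n$, we have $J\le n$. If $J\ge2$, then $\mathcal R\le2(J-1)^{-2s}$. If $J=1$, then $\mathcal R\le1+3^k$. In either case $J^{-2s}\gtrsim\mathcal R$, which gives the lower bound $c\mathcal R/\ln n$. ∎

**Necessity of $T\gtrsim\ln n$ in Theorem 1.** Take uniformly random translations and a head satisfying (3) that vanishes on a ball. Assumption 1 holds. Choose a small open set $U$ and a target shift $a_0$ such that $\partial_\iota h\ge c$ on $U+a_0$.

With probability at least $c^T$, every source shift moves $U$ into the ball. On this event, bump perturbations of $e_0$ inside $e_0^{-1}(U)$ leave the source law unchanged. The argument for the extractor term, now with $n$ observations, gives expected risk at least $c^{T+1}n^{-2s/(2s+d)}$ for every $m$. This is at most $\operatorname{polylog}(n)/n$ only if $T\gtrsim\ln n$.

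### A.7 Proof of Corollary 1

We always have $\Sigma(J)\gtrsim1/n+J^k/m$.

**Rank zero.** For some integer $q\ge1$, we have $\lambda_j=0$ on $q\mathbb Z^k$. Thus $\Sigma(J)\asymp J^k/n$, and Theorem 2(a) gives the lower bound.

By Proposition 2, on the event (2) the target is within $C\epsilon_m$ of $g\circ\hat e$, where $g(z)=h(z+v(z)+a_0)$ has bounded $C^s$ norm. Refit $g$ on the target sample over a net of this Hölder ball. Lemma 1 gives risk $O(\epsilon_m^2+n^{-2s/(2s+k)})$.

**Rank $r\ge1$.** Put $x_j=(j\cdot\alpha_i)_{i\le r}\in\mathbb R^r/\mathbb Z^r$. Then
$$
\lambda_j=\tfrac12\mathbb E_{t,t'}|\chi_j(a_t)-\chi_j(a_{t'})|^2\asymp|x_j|^2 .
$$
For uniform $\alpha$ and $j\ne0$, the point $x_j$ is uniform. If $\tau>k/r$, then $\sum_{j\ne0}\mathbb P(|x_j|<|j|^{-\tau})<\infty$. By the Borel–Cantelli lemma, (6) holds for almost every $\alpha$, with $\tau$ slightly above $k/r$.

Integration over $x_j$ gives
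$$
\mathbb E_\alpha\Sigma(J)\lesssim\frac1n+J^k\int_{[0,1]^r}\frac{dx}{n+m|x|^2}\lesssim\frac1n+\frac{J^k\ln m}{N_{\rm eff}}.
$$
Sum the ratios $\Sigma(J)/\mathbb E_\alpha\Sigma(J)$ over dyadic $J,m,n$, with weights $(\ln(2J)\ln m\ln n)^{-2}$. The sum has finite expectation and is therefore finite almost everywhere. By monotonicity, for almost every $\alpha$,
$$
\Sigma(J)\lesssim\Big(\frac1n+\frac{J^k}{N_{\rm eff}}\Big)\operatorname{polylog}(m)\qquad\text{for all }J\le m,\ n\le m .
$$

For $r\ge2$, the first line of this proof gives the matching lower bound. For $r=1$, some arc of length $\sqrt{n/m}$ contains at least $\frac12J^k\sqrt{n/m}$ of the points $x_j$ with $j\in\{0,\dots,J\}^k$. Subtracting one of these indices from all of them gives as many frequencies with $|j|\le J$ and $m\lambda_j\lesssim n$. Hence $\Sigma(J)\gtrsim J^k/\sqrt{mn}$.

Optimizing (5) gives $\mathcal R(m,n)\asymp n^{-1}+N_{\rm eff}^{-2s/(2s+k)}$ up to logarithms. Theorem 2 completes the proof. ∎
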